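# A MULTILEVEL FINITE-TERMINATION SCHEME OF NEARLY OPTIMAL COST FOR SEMI-INFINITE SATISFICING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider nonconvex inequalities indexed by $[0,1]^d$, with a known Lipschitz constant in the index. For $d=1$, Polak and He gave methods which solve regular systems of this kind finitely, provided that the iterates remain bounded. We present a multilevel outer approximation method whose finite termination needs only continuous gradients and the absence of stationary points, finite or at infinity, at nonnegative levels of the max function.

If the gradients are Lipschitz in both arguments, and the optimality function is at most $-\gamma$ wherever the max function is at least $-\gamma$, the method uses $O(\gamma^{-d-1/2})$ evaluations for $d\ge2$ and $O(\gamma^{-3/2}\log^2(1/\gamma))$ for $d=1$. The corresponding bound for descent on a uniform grid is $O(\gamma^{-d-1})$. When the number of variables is unrestricted, every algorithm, randomized or not, needs $\Omega(\gamma^{-d-1/2})$ evaluations in the worst case.

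## KEY WORDS

Semi-infinite inequalities, satisficing problems, finite termination, outer approximations, multilevel discretization, evaluation complexity.

## 1. INTRODUCTION

A design requirement which must hold at all times, at all frequencies, or for all values of an uncertain parameter leads to a *satisficing* problem: find $x\in\mathbb R^n$ such that

$$\phi^j(x,y)\le0\quad\text{for all } y\in\mathbf Y\triangleq[0,1]^d,\quad j\in\mathbf l\triangleq\{1,\dots,l\}.\tag{1.1a}$$

Equivalently, one requires $\psi(x)\le0$, where

$$\psi(x)\triangleq\max_{j\in\mathbf l}\max_{y\in\mathbf Y}\phi^j(x,y).\tag{1.1b}$$

An implementable method must find and certify such a point from finitely many values and gradients of the $\phi^j$.

Polak and He [Pol.2] did this for $d=1$. They combined the Pironneau-Polak-Pshenichnyi (PPP) minimax algorithm with either uniform grids or outer approximations (see [Bla.1, Gon.1]), and used a known Lipschitz constant in $y$ in the stopping test. Their Theorem 2.2 assumes continuous Hessians in $x$, and that the PPP optimality function $\theta$ is negative wherever $\psi\ge0$. It states that if the sequence of iterates is bounded, then it is finite. It does not estimate the work required.

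Later work includes an outer approximations method designed to need fewer global maximizations [May.1], finite methods which solve their subproblems globally over compact sets [Mit.1], and finite subgradient methods for convex systems (see [Bau.1]). The recent complexity bounds in [Mel.1, Mel.2] allow nonconvexity in $x$, but require concavity or a Polyak-Łojasiewicz inequality in $y$. Rates for discretization methods which treat the entire grid at each iteration are given in [Roy.1].

For general Lipschitz dependence on $y$, the best earlier estimate known to us comes from combining such a grid with the iteration bounds for composite minimization in [Car.3, Dru.1]. If $\theta\le-\gamma$ wherever $\psi\ge-\gamma$, one takes $O(1/\gamma)$ iterations on $O(\gamma^{-d})$ grid points, for a total of $O(\gamma^{-d-1})$ evaluations.

We retain the PPP iteration and the Lipschitz stopping test of [Pol.2], and replace the discretization scheme. The Lipschitz constant in $y$ remains the only problem constant which the algorithm uses. Theorem 2.1 shows that, with merely continuous gradients, the algorithm stops unless it generates points along which $\psi$ tends to a nonnegative limit and $(1+\|x\|)^2\theta(x)\to0$. Thus boundedness of the iterates is replaced by a condition on the problem, of the kind introduced by Cerami [Cer.1].

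When the gradients are Lipschitz in $(x,y)$, a property which [Pol.2] assumes locally, Theorem 2.2 lowers the exponent $d+1$ above to $d+\frac12$, with an additional squared logarithm if $d=1$. Theorem 3.1 shows that no algorithm has a smaller exponent, uniformly in $n$. The order of the cost is therefore optimal for $d\ge2$, and optimal up to that logarithmic factor for $d=1$.

Several of our tools have precedents. We keep one index in each dyadic cell, arranged as in the kinetic tournaments of [Bas.1]. Fine levels are visited rarely because mixed differences are small, which is the principle behind sparse grids [Bun.1]. Stored indices are tried before a full search, as in the lazy methods of [Bra.1]. The lower bound uses a chain of hidden directions, as in [Car.1], and conceals its links among many functions, as in [Car.2]. The Lipschitz dependence of the gradients on $y$ makes a different concealment necessary here.

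## 2. THE MASTER ALGORITHM

Let $\Omega\triangleq\mathbf l\times\mathbf Y$, and for $\omega=(j,y)$ write $\phi(x,\omega)\triangleq\phi^j(x,y)$. We use the Euclidean norm $\|\cdot\|$ for $x$ and the maximum norm $|\cdot|$ for $y$. Gradients are taken with respect to $x$. An *evaluation* is the computation of $\phi$ and $\nabla\phi$ at one pair $(x,\omega)$. Our problem is

$$\mathbf{SP}:\quad\text{find }x\in\mathbb R^n\text{ such that }\psi(x)\le0.\tag{2.1}$$

For a nonempty compact set $\mathbf E\subset\Omega$, let

$$\psi_{\mathbf E}(x)\triangleq\max_{\omega\in\mathbf E}\phi(x,\omega),\tag{2.2a}$$

$$\theta_{\mathbf E}(x)\triangleq\min_{h\in\mathbb R^n}\max_{\omega\in\mathbf E}\{\phi(x,\omega)+\langle\nabla\phi(x,\omega),h\rangle+\tfrac12\|h\|^2-\psi_{\mathbf E}(x)\}.\tag{2.2b}$$

The minimizer in (2.2b) is the PPP search direction $h_{\mathbf E}(x)$. For finite $\mathbf E$ it is found by quadratic programming. We put $\theta\triangleq\theta_\Omega$. Under the following assumption, $\theta$ is continuous and nonpositive, and its zeros are the stationary points of $\psi$ (see [Pol.1]).

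**Assumption 2.1:** (i) The functions $\phi^j$ and $\nabla\phi^j$ are continuous on $\mathbb R^n\times\mathbf Y$. (ii) A number $L>0$ is known such that

$$|\phi^j(x,y)-\phi^j(x,y')|\le L|y-y'|$$

for all $j,y,y'$ and all $x\in X$. Here $X$ is a convex set, possibly $\mathbb R^n$, containing the points at which the algorithm makes evaluations. ■

A *$q$-cell* is a set $\{j\}\times Q$, where $Q\subset\mathbf Y$ is a closed dyadic cube of side $2^{-q}$. Let $\mathbf C_J$ be the set of centers of the $J$-cells. At *depth* $J$, the algorithm maintains sets

$$\mathbf E_0\subset\mathbf E_1\subset\dots\subset\mathbf E_J=\mathbf C_J,$$

where $\mathbf E_q$ has exactly one point in each $q$-cell, and hence $l2^{qd}$ points in all. They are constructed as follows.

**Multilevel Outer Approximation Scheme 2.1 (at $x$, from level $m$):**

For $q=m-1,m-2,\dots,0$, rebuild $\mathbf E_q$ by selecting, in each $q$-cell, a point of $\mathbf E_{q+1}$ at which $\phi(x,\cdot)$ is largest. ■

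The scheme uses only the values of $\phi(x,\cdot)$ on $\mathbf E_m$. Afterwards, $\psi_{\mathbf E_q}(x)=\psi_{\mathbf E_m}(x)$ for all $q\le m$.

The tolerances at depth $J$ are

$$\varepsilon_J\triangleq L2^{-J},\qquad Z_J\triangleq\sum_{m=1}^J2^{m(d-1)/2},\qquad\delta_{J,m}\triangleq\varepsilon_J2^{m(d-1)/2}/Z_J\quad(1\le m\le J).\tag{2.3}$$

In particular, $\sum_m\delta_{J,m}\le\varepsilon_J$.

The algorithm descends on a coarse set $\mathbf E_k$ and consults the finer sets only when descent stalls or reaches a sufficiently negative value. Half of each guaranteed decrease is deposited in a balance $B$, which pays for the increases caused by rebuilding. If the balance is insufficient, the working level $k$ is raised.

**Master Algorithm 2.1 (for problem SP):**

*Data:* $x_0\in\mathbb R^n$, $L$, and $\alpha,\beta\in(0,1)$.

*Step 0:* Set $x=x_0$, $J=0$, $k=0$.

*Step 1:* Evaluate $\phi(x,\cdot)$ on $\mathbf C_J$. Stop if

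$$\psi_{\mathbf C_J}(x)+\varepsilon_J/2\le0.\tag{2.4}$$

Otherwise set $\mathbf E_J=\mathbf C_J$, apply Scheme 2.1 at $x$ from level $J$, and set $B=0$.

*Step 2:* With $\mathbf E=\mathbf E_k$, compute $\psi_{\mathbf E}(x)$, $\theta_{\mathbf E}(x)$ and $h=h_{\mathbf E}(x)$. If

$$\psi_{\mathbf E}(x)>-2\varepsilon_J\quad\text{and}\quad\theta_{\mathbf E}(x)<-\varepsilon_J,\tag{2.5}$$

go to Step 3. Otherwise go to Step 4.

*Step 3:* Find the largest $\lambda\in\{1,\beta,\beta^2,\dots\}$ such that

$$\psi_{\mathbf E}(x+\lambda h)-\psi_{\mathbf E}(x)\le\alpha\lambda\theta_{\mathbf E}(x).\tag{2.6}$$

Add $\frac12\alpha\lambda|\theta_{\mathbf E}(x)|$ to $B$, replace $x$ by $x+\lambda h$, and go to Step 2.

*Step 4:* Evaluate $\phi(x,\cdot)$ on $\mathbf E_m$ for $m=k+1,\dots,J$ in turn, ending at the first $m$ for which

$$\psi_{\mathbf E_m}(x)-\psi_{\mathbf E_{m-1}}(x)>\delta_{J,m}.\tag{2.7}$$

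If such an $m$ is found, call $\psi_{\mathbf E_m}(x)-\psi_{\mathbf E_k}(x)$ the *jump*.

(a) If there is no such $m$ (in particular, if $k=J$), increase $J$ by one and go to Step 1.

(b) If the jump exceeds $B$, increase $k$ by one and go to Step 1.

(c) If the jump is at most $B$, subtract it from $B$, apply Scheme 2.1 at $x$ from level $m$, and go to Step 2. ■

Note that $k\le J$ and $B\ge0$ throughout. Part (i) of our first lemma is Lemma 2.2 of [Pol.2].

**Lemma 2.1:** Suppose that Assumption 2.1 holds. Let $x\in X$ and $h=h_{\mathbf E}(x)$. Then

(i) $\|h\|^2\le-2\theta_{\mathbf E}(x)$ and $\theta_{\mathbf E}(x)+\psi_{\mathbf E}(x)\le\theta(x)+\psi(x)$;

(ii) $0\le\psi(x)-\psi_{\mathbf C_J}(x)\le\varepsilon_J/2$ and $0\le\psi(x)-\psi_{\mathbf E_q}(x)\le L2^{-q}$;

(iii) for $\lambda\in[0,1]$,

$$\psi_{\mathbf E}(x+\lambda h)-\psi_{\mathbf E}(x)\le\lambda\theta_{\mathbf E}(x)-\tfrac\lambda2\|h\|^2+\lambda\|h\|\int_0^1\max_{\omega\in\Omega}\|\nabla\phi(x+t\lambda h,\omega)-\nabla\phi(x,\omega)\|\,dt.\tag{2.8}$$

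**Proof:** The function minimized in (2.2b) is 1-strongly convex and vanishes at $0$. This and $\mathbf E\subset\Omega$ give (i). Part (ii) follows from the sizes of the cells. The same function without its quadratic term is convex, vanishes at $0$, and equals $\theta_{\mathbf E}(x)-\frac12\|h\|^2$ at $h$. Bounding it at $\lambda h$ by convexity and adding the Taylor remainder gives (iii). ■

By (ii), a point satisfying (2.4) solves **SP**. By (iii), the search in Step 3 is finite.

We call an execution of Step 3 a *descent step*, and $\alpha\lambda|\theta_{\mathbf E}(x)|$ its *credit*. By Lemma 2.1 (i) and (2.5), its length satisfies

$$\lambda\|h\|\le\alpha^{-1}(2/\varepsilon_J)^{1/2}\times\text{credit}.\tag{2.9}$$

A *phase* begins when (2.4) fails and ends at the next occurrence of case (a) or (b). Both $J$ and $k$ are constant during a phase. For $i=0,1,\dots$, let $v_i$ be the successive values of $\psi_{\mathbf C_J}(x)$ computed in Step 1. Let $J_i$ and $S_i$ be the depth and the total credit of phase $i$. Finally, let $z_J$ be the point at which case (a) occurs at depth $J$.

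**Lemma 2.2:** Suppose that Assumption 2.1 holds.

(i) Whenever Step 2 is entered in phase $i$, we have $\psi_{\mathbf E_k}(x)\le v_i-S/2$, where $S$ is the credit earned so far in this phase.

(ii) Every phase is finite.

(iii) There are numbers $\eta_i\ge0$, with $\sum_i\eta_i\le5L$, such that the final point $x$ of phase $i$ satisfies

$$v_{i+1}\le\psi(x)\le v_i-S_i/2+\eta_i.\tag{2.10}$$

(iv) If the stopping test following case (a) at depth $J$ fails, then

$$\psi(z_J)>-\varepsilon_J/4,\qquad\theta(z_J)\ge-\tfrac52\varepsilon_J.\tag{2.11}$$

**Proof:** (i) The quantity $\psi_{\mathbf E_k}(x)+B$ starts at $v_i$. A descent step lowers it by at least half of the credit, and case (c) leaves it unchanged. Since $B\ge0$, the claim follows.

(ii) Suppose that a phase has infinitely many descent steps. By (i) and (2.5) their total credit is finite, so by (2.9) the iterates of this phase are bounded. The directions are bounded too, because $\|h\|^2\le-2\theta_{\mathbf E}(x)\le\max_\omega\|\nabla\phi(x,\omega)\|^2$.

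By uniform continuity, there is a $\lambda_0\in(0,1]$ such that, throughout the phase, the last term in (2.8) is at most $(1-\alpha)\lambda\varepsilon_J$ whenever $\lambda\le\lambda_0$. Such a $\lambda$ satisfies (2.6). Each credit is therefore at least $\alpha\beta\lambda_0\varepsilon_J$, a contradiction.

While $x$ is fixed, successive occurrences of case (c) have strictly increasing $m$, since rebuilding makes the differences in (2.7) vanish at all levels up to $m$. Hence the phase is finite.

(iii) In case (a), summing the reversed inequalities (2.7) and using Lemma 2.1 (ii) gives

$$\psi(x)\le\psi_{\mathbf E_k}(x)+\tfrac32\varepsilon_J,\tag{2.12}$$

and we take $\eta_i=\frac32\varepsilon_J$. In case (b) we take $\eta_i=L2^{-k}$ and use Lemma 2.1 (ii). In both cases (2.10) follows from (i). Case (a) occurs at most once for each $J$, and case (b) at most once for each $k$. Thus $\sum_i\eta_i\le3L+2L$.

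(iv) Failure of (2.4) at depth $J+1$ gives the first inequality. By (2.12), $\psi_{\mathbf E_k}(z_J)>-2\varepsilon_J$. Since (2.5) failed, $\theta_{\mathbf E_k}(z_J)\ge-\varepsilon_J$. The second inequality now follows from (2.12) and Lemma 2.1 (i). ■

**Theorem 2.1:** Suppose that Assumption 2.1 holds. Then either Algorithm 2.1 stops at a solution of **SP** after finitely many evaluations, or $z_J$ is defined for every $J$ and, for some $c\in[0,\infty)$,

$$\psi(z_J)\to c,\qquad(1+\|z_J\|)^2\,\theta(z_J)\to0.\tag{2.13}$$

**Proof:** Suppose that the algorithm does not stop. By Lemma 2.2 (ii) there are infinitely many phases. Since each raises $J$ or $k$, and $k\le J$, we have $J_i\to\infty$.

By (2.10), the sequence $v_i+\sum_{i'\ge i}\eta_{i'}$ decreases by at least $S_i/2$ at index $i$. Also $v_i>-\varepsilon_{J_i}/2$. Hence $\sum_iS_i<\infty$ and $v_i\to c$ for some finite $c\ge0$. Lemma 2.1 (ii) gives $\psi(z_J)\to c$.

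By (2.9),

$$\varepsilon_J^{1/2}\|z_J-x_0\|\le\frac{\sqrt2}\alpha\sum_{i:\,J_i\le J}2^{(J_i-J)/2}S_i.$$

The right side tends to zero by dominated convergence. Together with (2.11), this proves (2.13). ■

**Corollary 2.1:** Suppose that Assumption 2.1 holds.

(i) If $\theta<0$ wherever $\psi\ge0$, then either the algorithm stops or $\|z_J\|\to\infty$.

(ii) The algorithm stops if, for some $\gamma>0$, $\theta(x)\le-\gamma(1+\|x\|)^{-2}$ whenever $\psi(x)\ge-\gamma$.

(iii) The algorithm stops if every $\phi(\cdot,\omega)$ is convex and $\psi(x^*)<0$ for some $x^*$.

**Proof:** By (2.13), an accumulation point of $\{z_J\}$ would have $\psi\ge0$ and $\theta=0$. This gives (i), and (ii) is immediate from (2.13).

For (iii), let $\delta=-\psi(x^*)/2$ and suppose that $\psi(x)\ge-\delta$. Taking $h=\mu(x^*-x)$ in (2.2b), with $\mu\in[0,1]$, gives $\theta(x)\le-\mu\delta+\frac12\mu^2\|x-x^*\|^2$. Hence $\theta(x)\le-\frac12\min\{\delta,\delta^2/\|x-x^*\|^2\}$, and (ii) applies. ■

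Part (i) gives the conclusion of [Pol.2, Theorem 2.2] for our algorithm, without second derivatives. Some condition at infinity is unavoidable: the inequality $e^x\le0$ has $\theta<0$ everywhere and no solution.

We now estimate the work. The algorithm does not use any of the new constants in the next assumption.

**Assumption 2.2:** There are $M\ge1$, $K\ge0$ and $0<\gamma\le L\le\Delta$, with $\psi(x_0)\le\Delta$, such that for all $x,x'\in X$:

(i) $\|\nabla\phi^j(x,y)-\nabla\phi^j(x',y')\|\le M\|x-x'\|+K|y-y'|$ for all $j,y,y'$;

(ii) $\theta(x)\le-\gamma$ whenever $-\gamma\le\psi(x)\le6\Delta$. ■

Such constants exist, by compactness, in the setting of [Pol.2], where $X$ can be taken compact, the gradients are locally Lipschitz, and $\theta<0$ wherever $\psi\ge0$. Define

$$W\triangleq\frac\Delta\gamma\Big(1+\frac K{\sqrt\gamma}\Big)\Big(\frac L\gamma\Big)^{d-1},\qquad\Lambda\triangleq\begin{cases}\log^2(2L/\gamma),&d=1,\\1,&d\ge2.\end{cases}\tag{2.14}$$

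**Lemma 2.3:** Suppose that Assumptions 2.1 and 2.2 (i) hold. Let $q<J$, and let $u_q$ be the point at which $\mathbf E_q$ was last rebuilt. Then, for $x\in X$,

$$\psi_{\mathbf E_{q+1}}(x)-\psi_{\mathbf E_q}(x)\le K2^{-q}\|x-u_q\|.\tag{2.15}$$

**Proof:** Whenever $\mathbf E_{q+1}$ changes, $\mathbf E_q$ is rebuilt. Thus $\mathbf E_q$ was selected at $u_q$ from the current $\mathbf E_{q+1}$. Let $\omega$ maximize $\phi(x,\cdot)$ on $\mathbf E_{q+1}$, and let $\omega'$ be the point of $\mathbf E_q$ in the same $q$-cell. The function $\phi(\cdot,\omega)-\phi(\cdot,\omega')$ is nonpositive at $u_q$, and its gradient has norm at most $K2^{-q}$ on the convex set $X$. This gives (2.15). ■

**Theorem 2.2:** Suppose that Assumptions 2.1 and 2.2 hold. Then Algorithm 2.1 stops at a solution of **SP** after at most

$$C\,l\,\big(M\log(2M)+\Lambda\big)\,W\tag{2.16}$$

evaluations. Each of its quadratic programs involves at most $Cl(1+K/\sqrt\gamma)^d$ functions. The constant $C$ depends only on $\alpha$, $\beta$ and $d$.

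**Proof:** Put $\kappa=1+K/\sqrt\gamma$ and $\nu=L/\gamma$. The value of $C$ may change from line to line.

(i) *The depth.* Let $J^*$ be the least integer with $\varepsilon_{J^*}\le\gamma/3$. By (2.10), $\psi(z_J)\le v_0+5L\le6\Delta$. Hence (2.11) with $J=J^*$ would contradict Assumption 2.2 (ii). The algorithm therefore stops no later than the test following case (a) at depth $J^*$. In every phase,

$$\varepsilon_J>\gamma/6,\qquad2^k\le2^J<6\nu.\tag{2.17}$$

(ii) *The descent steps.* Just before the last descent step of the run, if there is one, $\psi_{\mathbf E_k}(x)>-2L$. By Lemma 2.2 (i) and (iii), the total credit of all earlier steps is at most $2(v_0+7L)\le16\Delta$.

Let $R_J$ be the total length of the steps at depth $J$, omitting the last step of the run. By (2.9) and (2.17),

$$\sum_JR_J\le C\Delta/\sqrt\gamma.\tag{2.18}$$

By (2.8), every $\lambda\le1/M$ satisfies (2.6). Hence each descent step uses at most $C\log(2M)$ trial points and has credit at least $\alpha\beta\gamma/(6M)$. There are consequently at most $CM\Delta/\gamma$ descent steps.

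(iii) *The working level.* Fix $q$. To each search in Step 4 which finds a level $m>q$, assign the descent steps made since $\mathbf E_q$ was last rebuilt. Their total length is at least $\|x-u_q\|$. After such a search, either $\mathbf E_q$ is rebuilt or the phase ends. Therefore, *for fixed $q$, no descent step is assigned to two searches.*

Consider a phase which ends in case (b), and let $R$ be the total length of its steps. Each jump is the sum of the left sides of (2.15) over $k\le q<m$. By the preceding observation, the jumps of the phase, including the last, total at most

$$\sum_{q\ge k}K2^{-q}R=2K2^{-k}R.$$

Since case (b) occurs, this total exceeds half of the credit of the phase. By (2.9) and (2.17), that half is at least $\frac\alpha2(\gamma/12)^{1/2}R$. It follows that $R>0$ and $2^k<14K/(\alpha\sqrt\gamma)$.

Thus $2^k\le C\kappa$ throughout the run, which proves the assertion about quadratic programs. Together with (2.17), it also shows that $\mathbf E_k$ has at most $Cl\kappa\nu^{d-1}$ points.

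(iv) *The count.* We charge each execution of Step 2 to the operation preceding it. By (ii) and (iii), the descent steps cost at most $ClM\log(2M)W$ evaluations.

There are at most $C\kappa$ occurrences of case (b), and at most one of case (a) at each depth. Hence all executions of Step 1, together with all searches ending in case (a), cost at most $Cl\kappa\nu^d\le ClW$.

A search which finds level $m$ at depth $J$ costs at most $Cl2^{md}$. By (2.7) and (2.15), the steps assigned to it for $q=m-1$ have a total length $R$ satisfying $K2^{1-m}R>\delta_{J,m}$. At most one such search is assigned the last step of the run. The number of these searches is therefore at most $1+K2^{1-m}R_J/\delta_{J,m}$. By (2.3),

$$\sum_{m=1}^J2^{md}\Big(1+\frac{K2^{1-m}R_J}{\delta_{J,m}}\Big)\le2\cdot2^{Jd}+\frac{2KR_JZ_J^2}{\varepsilon_J}.$$

For $J\le J^*$ we have $Z_J^2\le C\Lambda\nu^{d-1}$. Summing over $J$ and using (2.17) and (2.18), we find that these searches cost at most $Cl\Lambda W$. Adding the three contributions gives (2.16). ■

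## 3. A LOWER BOUND

We now construct problems on which every algorithm needs on the order of $lW$ evaluations. A narrow peak of $\phi(x,\cdot)$ is hard to find, but under Assumption 2.2 (i) its gradient differs little from the gradients at neighboring indices. We therefore encode a hidden descent direction in the *locations* of many peaks. Following this direction brings the next group of peaks into view.

Let $m\ge100$ be a multiple of 16, let $P$ be a positive multiple of $4m$, let $T\ge1$ be an integer, and let $r\ge m$. Write $x=(\xi_1,\dots,\xi_T)\in(\mathbb R^m)^T$. Superscripts denote coordinates. Until Theorem 3.1, $C$ denotes an absolute constant.

Let $w$ be the continuous function which is $0$ outside $(0,1)$, $1$ on $[\frac18,\frac38]$, $-1$ on $[\frac58,\frac78]$, and affine on each of the three remaining intervals. Put $w_i(y)\triangleq w(my^1-i+1)$ for $i=1,\dots,m$. At each $y$, at most one $w_i$ is nonzero.

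Divide each box $\{y:w_i(y)=\pm1\}$ into cubes of side $1/P$. The products of these cubes with the singletons $\{j\}$ are the *slots* of type $(i,\pm1)$. There are

$$N\triangleq lP^d/(4m)$$

slots of each type, which we number from $1$ to $N$.

A problem is specified by signs $s_t^i\in\{-1,1\}$ and numbers $\pi_t^i\in\{1,\dots,N\}$, for $t\le T$ and $i\le m$. In slot $\pi_t^i$ of type $(i,-s_t^i)$, with center $\bar y$, place the peak $\max\{0,10-40P|y-\bar y|\}$, extended by zero to $\Omega$. Its support lies in the interior of the slot. Let $b_t(\omega)$ be the sum of these $m$ peaks. For every $v\in\mathbb R^m$,

$$\max_{\omega\in\Omega}\Big[\sum_iw_i(y)v^i+b_t(\omega)\Big]=\max_i\max\{s_t^iv^i,\,10-s_t^iv^i\}=5+\|v-5s_t\|_\infty.\tag{3.1}$$

Fix a nondecreasing $C^\infty$ function $\chi$ which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\xi\in\mathbb R^m$ and $z\in\mathbb R$, define

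$$\rho(\xi)\triangleq\int_0^{\|\xi\|}\chi(a-5)\,da,\qquad D(z)\triangleq4\int_0^z\chi(a)\chi(r+1-a)\,da,$$

$$\sigma(z)\triangleq\int_0^z\chi(2-|a|/\sqrt m)\,da,\qquad p(z)\triangleq\chi\Big(\frac{r-z}{r-1}\Big)^2.$$

We shall use the following properties.

- The function $\rho$ is convex, nonnegative and 1-Lipschitz, and vanishes for $\|\xi\|\le5$.
- The function $D$ is nondecreasing, vanishes for $z\le0$, has slope 4 on $[1,r]$, is constant for $z\ge r+1$, and is at most $5r$.
- The function $\sigma$ is the identity on $[-\sqrt m,\sqrt m]$. Also $|\sigma|\le2\sqrt m$, $|\sigma''|\le C/\sqrt m$, and $\sigma'\in[0,1]$ is nonincreasing in $|z|$.
- The function $p$ is 1 for $z\le1$ and 0 for $z\ge r$. Also $|p'|\le C\sqrt p/r$ and $|p''|\le C/r^2$.

Put $e_t\triangleq s_t/\sqrt m$ and

$$\zeta_t(\xi)\triangleq2\langle e_t,\xi\rangle-(1+\|\xi\|^2)^{1/2}.$$

This function is concave and 3-Lipschitz, its Hessian has norm at most 1, and $\langle\nabla\zeta_t,e_t\rangle\ge1$. With $p_t\triangleq p(\zeta_t(\xi_t))$, let

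$$a_t(x)\triangleq p_t\prod_{q<t}(1-p_q),\qquad g_t(\xi,\omega)\triangleq\sqrt m\sum_iw_i(y)\sigma(\xi^i)+b_t(\omega).$$

Then $a_t\ge0$ and $\sum_ta_t\le1$. Before scaling, our constraint function and its maximum are

$$F(x,\omega)\triangleq rT+\sum_{t=1}^T\big[\rho(\xi_t)-D(\zeta_t(\xi_t))+a_t(x)g_t(\xi_t,\omega)\big],\qquad\Psi(x)\triangleq\max_\omega F(x,\omega).\tag{3.2}$$

Note that $\Psi(0)=rT+10\le2rT$.

**Lemma 3.1:** There are absolute constants $C_0,C_1\ge1$ such that, if

$$r\ge C_1m,\qquad P\ge m^2r,\tag{3.3}$$

then the following hold.

(i) $\sum_t|\langle\nabla a_t(x),u\rangle|\le1/(3m)$ for every unit vector $u$.

(ii) $\|\nabla^2F\|\le C_0$.

(iii) For each $j$, the functions $F$ and $\nabla F$ are Lipschitz in $y$, with constants $C_0P$ and $C_0P/r$ respectively.

**Proof:** Let $\Pi_q=\prod_{t<q}(1-p_t)$ and, for $q<q'$, let $\Pi_{qq'}=\prod_{t<q',\,t\ne q}(1-p_t)$. Each $a_t$ is affine in each $p_q$, and direct differentiation gives

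$$\sum_t\Big|\frac{\partial a_t}{\partial p_q}\Big|\le2\Pi_q,\qquad\sum_t\Big|\frac{\partial^2a_t}{\partial p_q\partial p_{q'}}\Big|\le2\Pi_{qq'}.$$

In independent trials with success probabilities $p_q$, the number $p_q\Pi_q$ is the probability that the first success is at $q$. Likewise, $p_qp_{q'}\Pi_{qq'}$ is the probability that the first two are at $q$ and $q'$. Each of these families has sum at most 1.

Let dots denote derivatives along a unit vector $u=(u_1,\dots,u_T)$. Then $|\dot p_q|\le C\sqrt{p_q}\,\|u_q\|/r$ and $|\ddot p_q|\le C\|u_q\|^2/r$. By the Cauchy-Schwarz inequality,

$$\sum_q\Pi_q\sqrt{p_q}\,\|u_q\|\le1,\qquad\sum_{q<q'}\Pi_{qq'}\sqrt{p_qp_{q'}}\,\|u_q\|\|u_{q'}\|\le1.$$

The chain rule now gives

$$\sum_t|\dot a_t|\le C/r,\qquad\sum_t|\ddot a_t|\le C/r.\tag{3.4}$$

This proves (i) for a sufficiently large $C_1$.

Next, $|g_t|\le3m$, $\|\nabla g_t\|\le\sqrt m$ and $\|\nabla^2g_t\|\le C$. By (3.4) and $r\ge m$, the Hessian of $\sum_ta_tg_t$ is bounded by an absolute constant. The rest of $F$ has a block diagonal Hessian with uniformly bounded blocks. This proves (ii).

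Finally, $\sum_i|w_i(y)-w_i(y')|\le8m|y-y'|$. Hence $g_t$ and $\nabla g_t$ are Lipschitz in $y$ with constants $16m^2+40P\le56P$ and $8m^{3/2}\le8P/r$. The product rule and (3.4) give (iii). ■

**Lemma 3.2:** Suppose that (3.3) holds and $\Psi(x)\ge-1$. Then there is a unit vector $u$ such that

$$\max_\omega\,[F(x,\omega)+\langle\nabla F(x,\omega),u\rangle]\le\Psi(x)-\tfrac13.\tag{3.5}$$

**Proof:** In each case below, $u$ has only one nonzero block, with which we identify it. We first note that if $\|\xi\|\ge\max\{6,2\|c\|\}$, then

$$\Big\langle\nabla\rho(\xi),\frac{c-\xi}{\|c-\xi\|}\Big\rangle\le-\frac{\|\xi\|-\|c\|}{\|\xi\|+\|c\|}\le-\frac13.\tag{3.6}$$

(a) Suppose that $\zeta_t(\xi_t)\in[1,r]$ for some $t$. Take $u=e_t$ in block $t$. The derivative of $\rho$ along $u$ is at most 1, and that of $-D\circ\zeta_t$ is at most $-4$. The derivative of $g_t$ is at most 1, because $|e_t^i|=1/\sqrt m$. By Lemma 3.1 (i), the derivatives of the weights contribute at most 1. Thus $\langle\nabla F(x,\omega),u\rangle\le-1$ for every $\omega$.

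(b) Suppose that (a) does not apply and that $\zeta_t(\xi_t)<1$ for some $t$. Choose the least such $t$. Near $x$, we have $a_t=1$, and all other weights vanish.

Put $\xi=\xi_t$ and $c=5e_t$. Since $\zeta_t(c)>4$, we have $\mu\triangleq1/\|c-\xi\|<1$. Take $u=\mu(c-\xi)$ in block $t$. By concavity of $\zeta_t$ and convexity of $\rho$, the derivatives of $-D\circ\zeta_t$ and $\rho$ along $u$ are nonpositive.

By (3.1), the maximum over $\omega$ of $g_t$ is $5+\sqrt m\max_i|\sigma(\xi^i)-\sigma(c^i)|$, and that of $g_t+\langle\nabla g_t,u\rangle$ is

$$5+\sqrt m\max_i|\sigma(\xi^i)-\sigma(c^i)-\mu\sigma'(\xi^i)(\xi^i-c^i)|.$$

Since $|c^i|\le\sqrt m$, we have $\sigma'\ge\sigma'(\xi^i)\ge0$ between $c^i$ and $\xi^i$. Hence the second maximum does not exceed the first.

If $\|\xi\|\ge10$, then (3.5) follows from (3.6). If $\|\xi\|<10$, then $\sigma$ is the identity at all the arguments involved, and the second maximum is smaller than the first by

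$$\mu\sqrt m\,\|\xi-c\|_\infty\ge\mu\|\xi-c\|=1.$$

(c) Suppose that $\zeta_t(\xi_t)>r$ for every $t$. Then all weights vanish near $x$. If every block had norm at most $2r+4$, we would have $\Psi(x)\le(8-r)T<-1$. Hence $\|\xi_t\|>2r+4$ for some $t$.

Let $u$ point from $\xi_t$ toward $c=(r+2)e_t$. We have $\zeta_t(c)\ge r+1$. Thus either $D'(\zeta_t(\xi_t))=0$ or, by concavity, $\zeta_t$ has a positive derivative along $u$. In both cases (3.6) gives (3.5). ■

We allow an algorithm to choose its evaluation points adaptively and at random, and to output any point. An evaluation at $(x,\omega)$ may even reveal the germ of the constraint function there, and hence all of its existing derivatives.

**Lemma 3.3:** Let $Q\triangleq lP^dT/5120$, and suppose that

$$(Q+1)\,T\,e^{-m/32}\le1/8.\tag{3.7}$$

Choose all $s_t^i$ and $\pi_t^i$ independently and uniformly. Then an algorithm making at most $Q$ evaluations of $F$ outputs a point with $\Psi\le0$ with probability at most $3/8$.

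**Proof:** By conditioning on its random choices, we may assume that the algorithm is deterministic. We run it against a simulator with a counter $t$, initially 1. The data of all blocks $q<t$ have been disclosed.

Suppose that $t\le T$ and that the queried index $\omega$ lies in the interior of slot number $\pi$ of type $(i,1)$ or $(i,-1)$. If $s_t^i$ is undisclosed, the simulator tests whether $\pi=\pi_t^i$. Equality is a *hit*, upon which $s_t^i$ is disclosed.

Every query is answered with the germ of the expression obtained from (3.2) by replacing $p_q$ by 1 and $D(\zeta_q(\xi_q))$ by 0 for all $q\ge t$. This expression does not involve the data of the blocks $q>t$, and it involves those of block $t$ only through $b_t$. Its germ at the query is therefore determined by the disclosed data and the outcomes of the tests. After answering, if block $t$ has received $m/16$ hits, the simulator discloses all its data and increases $t$ by one.

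Call a query point or the output *good* if $\zeta_q(\xi_q)<0$ for all $q\ge t$, where $t$ is the counter when the point is chosen. At a good point the answer is the true germ of $F$. Thus, if all points of the simulated run are good, it coincides with the true run.

Conditionally on the simulated history, the undisclosed signs are independent and uniform. For $q\ge t$, the inequality $\zeta_q(\xi_q)\ge0$ requires $\langle e_q,\xi_q\rangle>\|\xi_q\|/2$. The disclosed signs of block $q$ number at most $m/16$, so they contribute at most $\|\xi_q\|/4$ to this inner product.

Hoeffding's inequality [Hoe.1] states that $\Pr(\sum_is^i\xi^i>a\|\xi\|)\le e^{-a^2/2}$ for independent uniform signs and $a>0$. With $a=\sqrt m/4$, it shows that the remaining signs contribute more than $\|\xi_q\|/4$ with probability at most $e^{-m/32}$. By (3.7), all points are good with probability at least $7/8$.

Next, conditionally on the history, a number $\pi_t^i$ of the current block which has not been hit is uniform on its untested values. A test made when fewer than $N/2$ values have been tested is a hit with probability at most $2/N$. At most $2Q/N$ pairs $(t,i)$ ever receive $N/2$ or more tests, and each pair yields at most one hit. The expected number of hits is therefore at most $4Q/N$. By Markov's inequality, the probability of at least $mT/80$ hits is at most $320Q/(NmT)=1/4$.

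Finally, all the $g_q$ vanish when $y^1=0$. A good output therefore satisfies $\Psi\ge rT-5r(t-1)$. If it has $\Psi\le0$, then $t-1\ge T/5$, which requires at least $mT/80$ hits. The probability of success is thus at most $1/8+1/4$. ■

**Theorem 3.1:** There are constants $c,C>0$, depending only on $d$, with the following property. Let $l\ge1$, $0<\gamma\le L\le\Delta$ and $\tau\triangleq\log(2l\Delta/\gamma)$, and suppose that

$$C\tau^2\le\frac K{\sqrt\gamma}\le\frac L{C\tau\gamma}.\tag{3.8}$$

Then, for some $n$, there is a finite family of problems **SP**, infinitely differentiable in $x$, which satisfy Assumptions 2.1 and 2.2 with these constants and with $X=\mathbb R^n$, $x_0=0$, $M=1$. Every randomized algorithm making at most $c\,lW$ evaluations fails, with probability at least $5/8$, to output a solution of some member of this family.

**Proof:** Put $A=18C_0\gamma$ and $H=(C_0A)^{1/2}$, and choose

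$$m=16\lceil2(d+5)\tau\rceil,\qquad r=\frac L{KH},\qquad P=4m\Big\lfloor\frac L{4mC_0A}\Big\rfloor,\qquad T=\Big\lfloor\frac\Delta{2Ar}\Big\rfloor.$$

Since $\tau\ge\log2$, we have $m\ge100$. If $C$ is large enough, the two inequalities in (3.8) give

$$r\ge C_1m,\qquad\frac L{C_0Ar}=\frac K{C_0\sqrt{18\gamma}}\ge2m^2.$$

Hence the arguments of both floors are at least 1, and

$$P\ge\frac L{2C_0A}\ge m^2r,\qquad T\ge\frac\Delta{4Ar}.\tag{3.9}$$

Thus (3.3) holds. Since $P,T\le\Delta/\gamma$, we have $(Q+1)T\le e^{(d+2)\tau}$. The left side of (3.7) is therefore at most $e^{-3\tau}\le1/8$.

Let $n=mT$ and $\phi(x,\omega)\triangleq AF(x/H,\omega)$. Lemma 3.1 gives the required Lipschitz constants, because

$$AC_0P\le L,\qquad AC_0/H^2=1,\qquad AC_0P/(rH)\le K.$$

Also $\psi(0)\le2ArT\le\Delta$.

If $\psi(x)\ge-\gamma$, then $\Psi(x/H)\ge-1$. Let $u$ be the vector supplied by Lemma 3.2 at $x/H$, and take $h=H\mu u$ in (2.2b), with $\mu=1/(3C_0)$. By convexity of the maximum of the linearizations,

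$$\theta(x)\le-A\mu/3+H^2\mu^2/2=-\gamma.$$

Hence Assumptions 2.1 and 2.2 hold for every choice of the signs and slot numbers.

By (3.9), $Q$ is at least a positive constant, depending only on $d$, times $l(L/\gamma)^d(\Delta/L)(K/\sqrt\gamma)$. Since $K/\sqrt\gamma\ge1$, this gives $Q\ge c\,lW$. The theorem follows from Lemma 3.3 by averaging over the family. ■

For fixed $l$, $K>0$ and $0<L\le\Delta$, condition (3.8) holds for all sufficiently small $\gamma$. Theorems 2.2 and 3.1 then give the orders stated in the abstract.

If instead $K$ is taken at the upper end of (3.8), the lower bound has order $l(\Delta/\gamma)(L/\gamma)^d/\tau$. Thus, without control of the dependence of the gradients on $y$, the uniform grid estimate cannot be improved by more than a logarithmic factor.

## 4. CONCLUSION

Organizing the outer approximations in levels gives a finite-termination method which needs no problem constant other than the one used by Polak and He. Its termination can be guaranteed without assuming bounded iterates or second derivatives. Under Assumptions 2.1 and 2.2, with $M=1$, $n$ unrestricted and parameters in the range (3.8), its number of evaluations is optimal up to a constant factor for $d\ge2$, simultaneously in $l$, $\Delta$, $K$, $L$ and $\gamma$.

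For $d=1$ the exponent $3/2$ is optimal, but a gap of $\log^2(2L/\gamma)$ remains between our bounds. The lower bound uses a dimension $n$ which grows as $\gamma\to0$, so it does not settle the complexity for fixed $n$. Our estimates count evaluations only, and the method has not been tested numerically.
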